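\documentclass[10pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diam}{diam}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\Real}{\mathbb R}
\def\<{\langle}
\def\>{\rangle}

\title{On the factorization of linear monotone operators of Gossez type (D) through monotone isomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The theorem of Bo\c t and L\'aszl\'o on the generalized parallel sum assumes that one of the two operators gains no new points when extended to the bidual. We show that this assumption is necessary and determine all linear continuous operators that satisfy it. The description comes from our main result: a linear continuous operator is maximal monotone of Gossez type (D) if and only if it has the form $C^*MC$, where $C$ is linear and continuous and $M$ is a monotone isomorphism of a Banach space $V$ onto its dual. Such a space $V$ need not be reflexive. It has the Radon--Nikod\'ym property, the quotient $V^{**}/V$ is isomorphic to a Hilbert space, and every Hilbert space occurs. In particular, a linear continuous ultramaximally monotone operator does not force reflexivity, which answers a question of Yao.

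\section{Introduction and preliminaries}

Let $X$ and $Y$ be real Banach spaces, $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ monotone operators and $A:X\to Y$ a linear continuous mapping. We write $G(S)$, $D(S)$ and $R(S)$ for the graph, the domain and the range of $S$. The \emph{generalized parallel sum}
$$S||_AT:=\big(S^{-1}+(A^*TA)^{-1}\big)^{-1}$$
is due to Penot and Z\u alinescu (see \cite{BL}). For $A=\id_X$ it is the parallel sum $S||T$ of Passty \cite{Pa}. Bo\c t and L\'aszl\'o \cite{BL} proved that it is maximal monotone of Gossez type (D) if $S$ and $T$ are, if a regularity condition holds, and if Gossez's closure $\overline S:X^{**}\rightrightarrows X^*$ satisfies
\begin{equation}\label{U}
D(\overline S)\subseteq X.
\end{equation}
The same hypothesis appears in the later parallel sum theorem of Simons \cite[Theorem 4.2]{Si}. A restriction such as type (D) is to be expected, since the ordinary sum theorem fails in general Banach spaces \cite{Yang,Bot}. Condition \eqref{U} is less well understood. It is automatic in reflexive spaces, and one would like to know whether it is needed and how much reflexivity it contains.

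Maximal monotone operators satisfying \eqref{U} are called \emph{ultramaximally monotone} \cite{BS,Yao}. Yao \cite{Yao} gave several conditions under which a linear continuous operator of this kind makes $X$ reflexive, and asked whether this is always so \cite[Problem 3.21]{Yao}. The natural test objects are the \emph{monotone isomorphisms}, by which we mean linear continuous monotone bijections $M:V\to V^*$. If $M$ is symmetric, then $V$ is isomorphic to a Hilbert space \cite[Proposition 3.1]{DY}. If $M$ is skew, then the bijection $M^*:V^{**}\to V^*$ extends the bijection $-M$, so $V$ is reflexive.

We show that general monotone isomorphisms behave differently, and that they generate the whole linear theory of type (D).
\begin{enumerate}
\item[$\bullet$] A linear continuous operator $S:X\to X^*$ is monotone of Gossez type (D) if and only if $S=C^*MC$ for a monotone isomorphism $M:V\to V^*$ and a linear continuous $C:X\to V$ (Theorem \ref{main}).
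\item[$\bullet$] The quotients $V^{**}/V$ of spaces carrying a monotone isomorphism are, up to isomorphism, exactly the Hilbert spaces (Theorems \ref{hilbert} and \ref{sum}).
\item[$\bullet$] For every operator of type (D), linear or not, \eqref{U} is necessary for the parallel sum theorem (Theorem \ref{nec}). For $S=C^*MC$ it means that $C$ is Tauberian (Corollary \ref{taub}).
\item[$\bullet$] A linear continuous monotone operator satisfying \eqref{U} forces $X$ and $X^*$ to have the Radon--Nikod\'ym property (Theorem \ref{rnp}), while $X^{**}/X$ may be any separable Banach space (Theorem \ref{any}).
\end{enumerate}

The closest earlier result is the theorem of Bauschke and Borwein \cite{BB} that a linear continuous monotone operator is of type (D) exactly when its adjoint is monotone. Our main theorem is a counterpart, for this class, of the factorization of weakly compact operators through reflexive spaces by Davis, Figiel, Johnson and Pe\l czy\'nski \cite{DFJP}, and we take from them the idea of factoring through an interpolation space. The non-canonical embeddings between even duals used in the proof are a classical tool (see \cite{Be2}). Our simplest nonreflexive example lives on a space of Pisier and Xu \cite{PX}.

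The rest of this section collects the required facts. Section 2 contains two lemmas, one on biadjoints and one on interpolation. In Section 3 we prove the factorization theorem and apply it to $S||_AT$. Section 4 gives the nonreflexive examples and two applications to nonlinear problems.

\subsection{Elements of Banach space theory}

All spaces are real Banach spaces, and each is identified with its canonical image in its bidual. From now on, linear mappings are understood to be continuous and everywhere defined. We write $d(x,Q)$ for the distance from $x$ to $Q$. A linear mapping $C:X\to V$ is \emph{Tauberian} if $(C^{**})^{-1}(V)=X$. The inclusion of a closed subspace is an example.

Let $Z_0\subseteq Z_1$ be Banach spaces with continuous inclusion. For $t>0$ and $z\in Z_1$ put
$$k(t,z)=\inf\{\|z_0\|_{Z_0}+t\|z-z_0\|_{Z_1}:z_0\in Z_0\}.$$
The real interpolation space $(Z_0,Z_1)_{1/2,2}$ consists of those $z\in Z_1$ for which $\|z\|^2:=\int_0^\infty k(t,z)^2t^{-2}\,dt$ is finite. We use the following facts \cite[Theorems 3.1.2, 3.4.1, 3.4.2 and 3.7.1]{BeLo}.
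\begin{enumerate}
\item[(I1)] It is a Banach space lying continuously between $Z_0$ and $Z_1$. A linear mapping $Z_1\to Z_1'$ which sends $Z_0$ continuously into $Z_0'$ acts continuously between the two interpolation spaces.
\item[(I2)] $Z_0$ is dense in it, and it does not change when $Z_1$ is replaced by the closure of $Z_0$ in $Z_1$.
\item[(I3)] If $Z_0$ is dense in $Z_1$, so that $Z_1^*\subseteq Z_0^*$, then restriction to $Z_0$ is an isomorphism of its dual onto $(Z_1^*,Z_0^*)_{1/2,2}$.
\end{enumerate}

For the following facts on the \emph{Radon--Nikod\'ym property} (RNP) see \cite{DU} and \cite[Chapters 5 and 6]{BeLi}.
\begin{enumerate}
\item[(R1)] $X$ has the RNP if and only if every uniformly bounded $X$-valued martingale converges almost surely, and if and only if all separable closed subspaces of $X$ have the RNP.
\item[(R2)] $X^*$ has the RNP if and only if all separable closed subspaces of $X$ have separable duals.
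\item[(R3)] A Lipschitz mapping from a nonempty open subset of a separable space into a space with the RNP is G\^ateaux differentiable at some point.
\end{enumerate}

\subsection{Monotone operators and their extensions to the bidual}

Let $S:X\rightrightarrows X^*$ be maximal monotone. \emph{Gossez's closure} $\overline S$ has the graph
$$\{(x^{**},x^*)\in X^{**}\times X^*:\<x^{**}-y,x^*-y^*\>\ge0\ \ \forall (y,y^*)\in G(S)\}.$$
The operator $S$ is of \emph{Gossez type (D)} if each point of this set is the limit, in the weak$^*\times$norm topology, of a bounded net in $G(S)$. Subdifferentials of proper, convex and lower semicontinuous functions are of this type \cite{Gos}. So are ultramaximally monotone operators, since \eqref{U} and maximality give $G(\overline S)=G(S)$.

The \emph{Fitzpatrick function} of $S$ is
$$\varphi_S(x,x^*)=\sup\{\<y^*,x\>+\<x^*,y\>-\<y^*,y\>:(y,y^*)\in G(S)\}.$$
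Its conjugate $\varphi_S^*$ is weak$^*$ lower semicontinuous on $X^*\times X^{**}$, and $\varphi_S^*(x^*,x)=\<x^*,x\>$ for $(x,x^*)\in G(S)$.

\begin{thm}[\cite{MAS}; see {\cite[Theorem 1.3]{BL}}]\label{NI}
For a maximal monotone operator $S$ the following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is of Gossez type (D);
\item[(b)] $\sup_{(y,y^*)\in G(S)}\<x^{**}-y,y^*-x^*\>\ge0$ for all $(x^{**},x^*)\in X^{**}\times X^*$;
\item[(c)] $\varphi_S^*(x^*,x^{**})\ge\<x^{**},x^*\>$ for all $(x^{**},x^*)\in X^{**}\times X^*$.
\end{enumerate}
\end{thm}

\begin{thm}[{\cite[Theorem 3.2]{BL}}]\label{BLthm}
Let $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ be maximal monotone of Gossez type (D), and let $A:X\to Y$ be linear. Assume that
\begin{equation}\label{RC}
\cone\big(\dom\varphi_T\times\pr_{X^*}(\dom\varphi_S)-A(X)\times G(A^*)\big)
\end{equation}
is a closed linear subspace and that $D(\overline S)\subseteq X$. Then $S||_AT$ is maximal monotone of Gossez type (D).
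\end{thm}

Now let $S:X\to X^*$ be linear and monotone, hence maximal monotone. Its \emph{transpose} $S^t$ is the restriction of $S^*:X^{**}\to X^*$ to $X$. Its \emph{symmetric} and \emph{skew parts} are $P=(S+S^t)/2$ and $K=(S-S^t)/2$. Completing $X$ for the seminorm $\<Sx,x\>^{1/2}$ gives a Hilbert space $H_S$ and a linear mapping $j:X\to H_S$ with dense range such that $P=j^*j$. Thus $P^*=j^*j^{**}$. We associate with $S$ the quadratic form
\begin{equation}\label{kappa}
\kappa_S(x^{**}):=\<x^{**},K^*x^{**}\>=\<x^{**},S^*x^{**}\>-\|j^{**}x^{**}\|^2=\|j^{**}x^{**}\|^2-\<x^{**},(S^t)^*x^{**}\>
\end{equation}
on $X^{**}$. Since $K^*=-K$ on $X$, the mixed terms cancel in the expansion of $\kappa_S(x^{**}+x)$, and
\begin{equation}\label{inv}
\kappa_S(x^{**}+x)=\kappa_S(x^{**})\quad\forall x\in X.
\end{equation}
For a linear mapping $C$ with values in $X$, the skew part of $C^*SC$ is $C^*KC$. Hence
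\begin{equation}\label{comp}
\kappa_{C^*SC}=\kappa_S\circ C^{**}.
\end{equation}
Finally, if $x^{**}$ lies in the weak$^*$ closure of a convex set $Q\subseteq X$, then $Q$ contains a net with
\begin{equation}\label{net}
x_\alpha\to x^{**}\ \text{weak}^*\quad\text{and}\quad\<Sx_\alpha,x_\alpha\>\to\|j^{**}x^{**}\|^2.
\end{equation}
Indeed, for each convex weak$^*$ neighbourhood $U$ of $x^{**}$, the point $j^{**}x^{**}$ is in the weak closure, hence in the norm closure, of the convex set $j(Q\cap U)$.

The next lemma is essentially contained in \cite{BB} and \cite[Section 3.2]{Yao}. We include the short proof.

\begin{lem}\label{crit}
Let $S:X\to X^*$ be linear and monotone. Then:
\begin{enumerate}
\item[(i)] $S$ is of Gossez type (D) if and only if $\kappa_S\ge0$;
\item[(ii)] $D(\overline S)=\{x^{**}:\kappa_S(x^{**})\le0\}$. In particular, $S$ is ultramaximally monotone if and only if $\kappa_S>0$ on $X^{**}\setminus X$.
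\end{enumerate}
\end{lem}
\begin{proof}
For $y\in X$ we have
$$\<x^{**}-y,Sy-x^*\>=\<S^*x^{**}+x^*,y\>-\|jy\|^2-\<x^{**},x^*\>.$$
The supremum over $y$ is finite exactly when $S^*x^{**}+x^*$ is continuous for the seminorm $\|j\cdot\|$, that is, when $x^*=2j^*h-S^*x^{**}$ for some $h\in H_S$. Its value is then
$$\|h\|^2-2\<h,j^{**}x^{**}\>+\<x^{**},S^*x^{**}\>=\|h-j^{**}x^{**}\|^2+\kappa_S(x^{**}).$$
Therefore $\min_{x^*}\sup_y\<x^{**}-y,Sy-x^*\>=\kappa_S(x^{**})$. This gives (i) by Theorem \ref{NI} and (ii) by the definition of $\overline S$.
\end{proof}

\section{Two lemmas on linear operators into the dual}

The first lemma lets us pass to duals of any even order without losing monotonicity. The second produces an isomorphism from an equality of ranges.

\subsection{The biadjoint of an operator of Gossez type (D)}

\begin{lem}\label{bi}
If $S:X\to X^*$ is linear and monotone of Gossez type (D), then so is $S^{**}:X^{**}\to X^{***}$.
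\end{lem}
\begin{proof}
Put $Y=X^{**}$ and $N=S^{**}:Y\to Y^*$. By \eqref{kappa} and Lemma \ref{crit},
$$\<Ny,y\>=\<y,S^*y\>\ge\kappa_S(y)\ge0\quad\forall y\in Y,$$
so $N$ is monotone. For $y,z\in Y$ one has $\<N^ty,z\>=\<Nz,y\>=\<z,S^*y\>$. Hence the range of $N^t$ lies in the canonical copy of $X^*$ in $Y^*$.

Let $y^{**}\in Y^{**}$. Its restriction to $X^*$ is an element $y\in Y$, and $z^{**}:=y^{**}-y$ vanishes on $X^*$. Thus $(N^t)^*z^{**}=0$. The last expression in \eqref{kappa}, written for $N$, shows that $\kappa_N(z^{**})\ge0$. By \eqref{inv}, $\kappa_N(y^{**})\ge0$, and Lemma \ref{crit}(i) applies.
\end{proof}

\begin{rmk}\rm
The choice of the extension matters here. Bueno and Svaiter \cite{BuSv1} found linear operators of type (D) for which $\overline S^{-1}$ is not of type (D).
\end{rmk}

\subsection{A range condition for factorization through an isomorphism}

\begin{lem}\label{interp}
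Let $B:W\to W^*$ be linear and monotone, and assume that
\begin{equation}\label{range}
B^*(W^{**})=B(W).
\end{equation}
Give $Z_0:=B(W)$ the norm of $W/\ker B$, let $Z_1$ be its closure in $W^*$, and put $V=(Z_0,Z_1)_{1/2,2}$. Then there is a monotone isomorphism $M:V\to V^*$ with
\begin{equation}\label{Mdef}
\<Mv,Bw\>=\<v,w\>\quad\forall v\in V\ \forall w\in W.
\end{equation}
In particular $B=C^*MC$, where $C:W\to V$ is given by $Cw=Bw$.
\end{lem}
\begin{proof}
The mapping $\Phi(\phi)=\phi\circ B$ is an isometry of $Z_0^*$ onto the closed subspace $Z:=(\ker B)^\perp$ of $W^*$. By the Hahn--Banach theorem and \eqref{range},
$$\Phi(Z_1^*)=B^*(W^{**})=Z_0.$$
In particular $Z_0\subseteq Z_1\subseteq Z$. By the closed graph theorem, the bijection $\Phi:Z_1^*\to Z_0$ is an isomorphism. So $\Phi$ is an isomorphism of the couple $Z_1^*\subseteq Z_0^*$ onto the couple $Z_0\subseteq Z$.

By (I3), $V^*$ is identified with $(Z_1^*,Z_0^*)_{1/2,2}$. By (I1) and (I2), $\Phi$ maps this space isomorphically onto
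$$(Z_0,Z)_{1/2,2}=(Z_0,Z_1)_{1/2,2}=V.$$
Its inverse $M:V\to V^*$ satisfies \eqref{Mdef}. Taking $v=Bu$ gives $\<MCu,Cw\>=\<Bu,w\>$. Thus $B=C^*MC$ and $\<Mv,v\>\ge0$ for $v\in Z_0$. Since $Z_0$ is dense in $V$, the operator $M$ is monotone.
\end{proof}

\section{The factorization theorem and the maximal monotonicity of $S||_AT$}

We begin with the effect of surjectivity on the form $\kappa_S$. The ultramaximality of surjective linear operators goes back to \cite{BS}. The estimate below adds the Hilbert space structure.

\begin{thm}\label{hilbert}
Let $X\neq\{0\}$ and let $S:X\to X^*$ be linear, monotone and surjective. Choose $c>0$ with $\|S^*x^{**}\|\ge c\|x^{**}\|$ on $X^{**}$. Then
$$\frac{c^2}{4\|S\|}\,d(x^{**},X)^2\le\kappa_S(x^{**})\le\|S\|\,d(x^{**},X)^2\quad\forall x^{**}\in X^{**}.$$
Consequently $S$ is ultramaximally monotone, and $\kappa_S^{1/2}$ is an equivalent Hilbert norm on $X^{**}/X$.
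\end{thm}
\begin{proof}
The constant $c$ exists by the open mapping theorem. The upper estimate follows from \eqref{inv} and $\|K\|\le\|S\|$.

The mapping $2P^*-S^*:X^{**}\to X^*$ coincides with $S$ on $X$. Given $x^{**}$, surjectivity therefore provides $x\in X$ such that $z^{**}:=x^{**}-x$ lies in its kernel. This means that $S^*z^{**}=2j^*j^{**}z^{**}$. By \eqref{inv} and \eqref{kappa},
$$\kappa_S(x^{**})=\kappa_S(z^{**})=\|j^{**}z^{**}\|^2.$$
Since $\|j\|^2\le\|S\|$, we obtain
$$c\,d(x^{**},X)\le c\|z^{**}\|\le\|S^*z^{**}\|\le2\|S\|^{1/2}\kappa_S(x^{**})^{1/2}.$$
The last two assertions follow from Lemma \ref{crit}(ii) and from the fact that $\kappa_S$ induces a quadratic form on $X^{**}/X$.
\end{proof}

We come to the main result.

\begin{thm}\label{main}
For a linear operator $S:X\to X^*$ the following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is maximal monotone of Gossez type (D);
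\item[(b)] there exist a Banach space $V$, a monotone isomorphism $M:V\to V^*$ and a linear mapping $C:X\to V$ such that $S=C^*MC$.
\end{enumerate}
For every such factorization, $D(\overline S)=(C^{**})^{-1}(V)$.
\end{thm}
\begin{proof}
Suppose that (b) holds. By Theorem \ref{hilbert}, $\kappa_M$ is nonnegative and vanishes exactly on $V$. Statement (a) and the formula for $D(\overline S)$ now follow from \eqref{comp} and Lemma \ref{crit}.

Suppose that (a) holds. Since $\kappa_K=\kappa_S$, the skew part $K$ is also of type (D). It suffices to factor $K$. Indeed, if $K=C_0^*M_0C_0$ through a space $V_0$, then $V=V_0\times H_S$, $M=M_0\times\id_{H_S}$ and $Cx=(C_0x,jx)$ give $C^*MC=K+P=S$. We shall extend $K$ to a monotone operator satisfying \eqref{range}.

\emph{Step 1: the even duals.} Put $X_0=X$ and $K_0=K$, let $i_0:X\to X^{**}$ be the canonical injection, and define recursively
$$X_{n+1}=X_n^{**},\qquad K_{n+1}=K_n^{**},\qquad i_{n+1}=i_n^{**}.$$
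Thus $K_n:X_n\to X_n^*$ has norm $\|K\|$, and $i_n:X_n\to X_{n+1}$ has norm at most $1$. For $n\ge1$, the mapping $i_n$ is in general \emph{not} the canonical injection. By Lemma \ref{bi} and induction, all $K_n$ are monotone.

We claim that
\begin{equation}\label{two}
K_n=-K_n^*i_n\quad\text{and}\quad K_n^*=-i_n^*K_{n+1}\quad\forall n\ge0.
\end{equation}
For $n=0$, the first identity says that $K$ is skew. For each $n$, taking adjoints in the first identity gives the second, and taking adjoints in the second gives the first with $n+1$ in place of $n$. This proves \eqref{two}. Combining the two identities, we get
\begin{equation}\label{cons}
K_n=i_n^*K_{n+1}i_n.
\end{equation}

\emph{Step 2: a matrix of operators.} For $k\le m$ let $i_{k,m}=i_{m-1}\cdots i_k:X_k\to X_m$, with $i_{k,k}=\id_{X_k}$. Note that $i_{k,m}^{**}=i_{k+1,m+1}$. For $k,l\ge0$ define
$$B_{k,l}:=i_{l,m}^*K_m\,i_{k,m}:X_k\to X_l^*,\qquad m\ge\max\{k,l\}.$$
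By \eqref{cons}, this does not depend on $m$. Clearly $\|B_{k,l}\|\le\|K\|$ and
\begin{equation}\label{shift1}
B_{k,l}=B_{k+1,l}\,i_k.
\end{equation}
The second identity in \eqref{two} yields
\begin{equation}\label{shift2}
B_{l,k}^*=i_{l,m}^*K_m^*\,i_{k+1,m+1}=-i_{l,m+1}^*K_{m+1}\,i_{k+1,m+1}=-B_{k+1,l}.
\end{equation}

\emph{Step 3: the extension.} Let $W$ be the $\ell_2$-sum of the spaces $X_k$, $k\ge0$, and define $B:W\to W^*$ by
$$\<Bu,w\>=\sum_{k,l\ge0}2^{-k-l}\<B_{k,l}u_k,w_l\>.$$
The series converges absolutely and $B$ is continuous. If $u_k=0$ for $k>m$, then
$$\<Bu,u\>=\<K_mz,z\>\ge0,\quad\text{where }z=\sum_{k\le m}2^{-k}i_{k,m}u_k.$$
By density, $B$ is monotone.

The bidual $W^{**}$ is the $\ell_2$-sum of the spaces $X_k^{**}=X_{k+1}$. For $e=(e_k)_{k\ge0}\in W^{**}$ and $w\in W$, relation \eqref{shift2} gives
\begin{equation}\label{adj}
\<B^*e,w\>=\sum_{k,l\ge0}2^{-k-l}\<e_k,B_{l,k}w_l\>=-\sum_{k,l\ge0}2^{-k-l}\<B_{k+1,l}e_k,w_l\>.
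\end{equation}
Hence $B^*e=Bu$ for $u=(0,-2e_0,-2e_1,\dots)\in W$. Conversely, given $u\in W$, put $e_k=-i_ku_k$. Then \eqref{adj} and \eqref{shift1} give $B^*e=Bu$. So $B$ satisfies \eqref{range}.

By Lemma \ref{interp}, $B=C_1^*M_0C_1$ with $M_0$ a monotone isomorphism. Since $B_{0,0}=K$, the mapping $C_0x=C_1(x,0,0,\dots)$ satisfies $K=C_0^*M_0C_0$.
\end{proof}

\begin{rmk}\rm
The content of the theorem is the surjectivity of $M$. Every linear monotone $S$ equals $C^*MC$ with $V=X\times X^*\times H_S$, $Cx=(x,Kx/2,jx)$ and $M(x,x^*,h)=(x^*,-x,h)$. This $M$ is a monotone isomorphic embedding (compare \cite{BuSv2}), but it is onto only for reflexive $X$.
\end{rmk}

The factorization also describes unbounded and multivalued linear operators, if one adds a composition of parallel type.

\begin{cor}\label{rel}
Let $L:X\rightrightarrows X^*$ be maximal monotone of Gossez type (D), and suppose that $G:=G(L)$ is a linear subspace. Let $p:G\to X$ be the first projection. Then there are a monotone isomorphism $M:V\to V^*$ and a linear mapping $C:G\to V$ such that
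$$L=\big(p\,(C^*MC)^{-1}p^*\big)^{-1}.$$
\end{cor}
\begin{proof}
By maximality, $G$ is closed and contains $\{0\}\times D(L)^\perp$. Let $q:G\to X^*$ be the second projection. Then $S:=p^*q:G\to G^*$ is linear and monotone. The equality $Sg=p^*x^*$ means that $x^*-qg\in D(L)^\perp$, so $L=(pS^{-1}p^*)^{-1}$. By Theorem \ref{main}, it remains to show that $\kappa_S\ge0$.

Let $e\in G^{**}$ and choose a net $g_\alpha$ in $G$ converging to $e$ as in \eqref{net}. Then $pg_\alpha\to x^{**}:=p^{**}e$ and $qg_\alpha\to x^*:=(q^{**}e)|_X$ in the weak$^*$ topologies of $X^{**}$ and $X^*$. For $g\in G$,
$$\<(S^t)^*e,g\>=\lim_\alpha\<Sg_\alpha,g\>=\<x^*,pg\>.$$
Thus $(S^t)^*e=p^*x^*$. By Theorem \ref{NI}(c) and the lower semicontinuity of $\varphi_L^*$,
$$\<e,(S^t)^*e\>=\<x^{**},x^*\>\le\varphi_L^*(x^*,x^{**})\le\lim_\alpha\<qg_\alpha,pg_\alpha\>=\|j^{**}e\|^2.$$
By \eqref{kappa}, $\kappa_S(e)\ge0$.
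\end{proof}

We return to the parallel sum. The next result shows that the hypothesis on $S$ in Theorem \ref{BLthm} cannot be weakened. Linearity is not assumed.

\begin{thm}\label{nec}
For a maximal monotone operator $S:X\rightrightarrows X^*$ of Gossez type (D) the following are equivalent:
\begin{enumerate}
\item[(a)] $D(\overline S)\subseteq X$;
\item[(b)] $S||_AT$ is maximal monotone of Gossez type (D) whenever $T$ is, $A$ is linear and \eqref{RC} is a closed linear subspace;
\item[(c)] $S||\partial g$ is maximal monotone for every continuous convex function $g:X\to\Real$ whose conjugate is finite everywhere.
\end{enumerate}
\end{thm}
\begin{proof}
The implication (a)$\Rightarrow$(b) is Theorem \ref{BLthm}. For $g$ as in (c) we have $\varphi_{\partial g}(x,x^*)\le g(x)+g^*(x^*)<+\infty$. So the set \eqref{RC}, with $T=\partial g$ and $A=\id_X$, is the whole space. This proves (b)$\Rightarrow$(c).

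Suppose that $(x^{**},x^*)\in G(\overline S)$ and $0<\theta<d(x^{**},X)$. Fix a bounded net in $G(S)$ converging to this point as in the definition of type (D). We use the classical construction of James. Having chosen $x_1,\dots,x_{n-1}$, take $z_n^*$ in the unit ball of $X^*$ which vanishes at these points and satisfies $\<x^{**},z_n^*\>>\theta$. This is possible because the distance from $x^{**}$ to their linear hull exceeds $\theta$. Then take a member $(x_n,x_n^*)$ of the net with
$$\|x_n^*-x^*\|<1/n\quad\text{and}\quad\<z_k^*,x_n\>>\theta\ \text{ for }k\le n.$$
The sets $Q_n=\cl\co\{x_k:k\ge n\}$ have empty intersection, since $z_n^*\ge\theta$ on $Q_n$, whereas $z_n^*\to0$ pointwise on $Q_1$.

Define
$$f(w)=d(-w,Q_1)^2+\sum_{n\ge1}2^{-n}d(-w,Q_n),\qquad g=f+x^*.$$
The function $g$ is convex and continuous, and its quadratic growth makes $g^*$ finite. Moreover, $f>0$ everywhere and $f(-x_m)\le2^{-m}\diam Q_1$. Hence $f$ has no minimizer, so $x^*\notin R(\partial g)$ and $(0,x^*)\notin G(S||\partial g)$.

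Every point of $G(S||\partial g)$ has the form $(u+w,y^*)$ with $y^*\in S(u)$ and $y^*-x^*\in\partial f(w)$. For all $m$,
$$\<y^*-x_m^*,u-x_m\>\ge0\quad\text{and}\quad\<y^*-x^*,w+x_m\>\ge f(w)-f(-x_m).$$
Adding these and letting $m\to\infty$ gives $\<y^*-x^*,u+w\>\ge0$. So $(0,x^*)$ is monotonically related to $G(S||\partial g)$, and (c) fails.
\end{proof}

Theorems \ref{main} and \ref{nec} together identify the linear operators for which the parallel sum theorem holds.

\begin{cor}\label{taub}
A linear monotone operator $S$ of Gossez type (D) has the properties in Theorem \ref{nec} if and only if $S=C^*MC$ with $M$ a monotone isomorphism and $C$ Tauberian. Hence a Banach space carries a linear ultramaximally monotone operator if and only if it admits a Tauberian mapping into a space that carries a monotone isomorphism.
\end{cor}

Spaces of this kind retain two basic features of reflexive spaces.

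\begin{thm}\label{rnp}
If $X$ carries a linear ultramaximally monotone operator $S$, then $X$ and $X^*$ have the Radon--Nikod\'ym property. In particular, this holds if $X$ carries a monotone isomorphism.
\end{thm}
\begin{proof}
By \eqref{comp} and Lemma \ref{crit}(ii), the hypothesis passes to closed subspaces. In view of (R1) and (R2), we may assume that $X$ is separable.

The form $\kappa_S$ vanishes on $\ker K^*$. So $\ker K^*$ is contained in $X$ and is separable. It is the dual of $X^*/\cl K(X)$, which is therefore separable too. As $\cl K(X)$ is separable, so is $X^*$.

Let $(f_n,\mathcal F_n)$ be a uniformly bounded $X$-valued martingale. Since $X^*$ is separable, scalar martingale convergence shows that $f_n$ converges almost surely, in the weak$^*$ topology, to an $X^{**}$-valued function $f$. Almost surely,
$$\lim_n\lim_m\<Kf_n,f_m\>=\lim_n\<K^*f,f_n\>=\kappa_S(f).$$
For $m\ge n$ we have $\mathbb E\<Kf_n,f_m\>=\mathbb E\<Kf_n,f_n\>=0$. Dominated convergence gives $\mathbb E\,\kappa_S(f)=0$. By Lemma \ref{crit}(ii), $f$ takes its values in $X$ almost surely. By Pettis's measurability theorem it is Bochner integrable, and testing with functionals shows that $f_n=\mathbb E(f|\mathcal F_n)$. Hence $(f_n)$ converges almost surely in norm.
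\end{proof}

\section{Particular cases and applications}

Theorem \ref{rnp} excludes every space containing $c_0$ or $\ell_1$. We now show that nonreflexive examples nevertheless exist, with prescribed quotient $X^{**}/X$.

\subsection{The summation operator}

Let $H$ be a Hilbert space. Denote by $c(H)$ the space of convergent sequences in $H$ with the supremum norm. Denote by $bv(H)$ the space of sequences for which $\sum_{m\ge1}\|v_m-v_{m-1}\|$ is finite, with this sum as norm and the convention $v_0=0$. Put
$$V_H=(bv(H),c(H))_{1/2,2}.$$
The space $V_\Real$ belongs to a family studied by Pisier and Xu, and its quasi-reflexivity and its duality through summation by parts are known (see \cite{PX} and \cite[Chapter 12]{Pi}). What we add is that this duality is monotone.

\begin{thm}\label{sum}
For every Hilbert space $H$, the formula
$$\<Mv,w\>=\sum_{m\ge1}\<v_m,w_m-w_{m-1}\>,\qquad v\in V_H,\ w\in bv(H),$$
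defines a monotone isomorphism $M:V_H\to V_H^*$, and $V_H^{**}/V_H$ is isomorphic to $H$.
\end{thm}
\begin{proof}
Let $W=\ell_1(H)$, so that $W^*=\ell_\infty(H)$, and put $(Ba)_m=\sum_{n\le m}a_n$. This operator is monotone, because
$$2\<Ba,a\>=\Big\|\sum_na_n\Big\|^2+\sum_n\|a_n\|^2.$$
Its range is $bv(H)$, whose closure in $W^*$ is $c(H)$.

The elements of $c(H)^*$ are the functionals $\phi(v)=\<h,\lim v\>+\sum_m\<b_m,v_m\>$ with $h\in H$ and $b\in\ell_1(H)$. The composition $\phi\circ B$ is the sequence $(h+\sum_{m\ge n}b_m)_n$. These sequences make up exactly $bv(H)$, so \eqref{range} holds. Lemma \ref{interp} provides $M$, and \eqref{Mdef} is the stated formula.

Write $V=V_H$. Since $M^*$ is an isomorphism, $M^{-1}M^t(V)$ is a closed subspace of $V$, and $V^{**}/V$ is isomorphic to $V/M^{-1}M^t(V)$. For $a,b\in W$, \eqref{Mdef} gives
$$\<M^{-1}M^tBa,b\>=\<M^tBa,Bb\>=\<MBb,Ba\>=\<Bb,a\>.$$
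Thus $M^{-1}M^tBa=(\sum_{m\ge n}a_m)_n$, and $M^{-1}M^t$ maps $bv(H)$ onto the set of null sequences in $bv(H)$. By (I2), $M^{-1}M^t(V)$ is the closure of this set in $V$.

This closure is the kernel of the continuous surjection $\lim:V\to H$. Indeed, suppose that $\lim v=0$ and that $v^k\in bv(H)$ converges to $v$ in $V$. After subtracting from each $v^k$ the constant sequence with value $\lim v^k$, we still have convergence to $v$. Hence $V^{**}/V$ is isomorphic to $H$.
\end{proof}

\begin{rmk}\rm
By Theorem \ref{hilbert}, $M$ is a linear continuous ultramaximally monotone operator, and $V_H$ is not reflexive when $H\ne\{0\}$. So \cite[Problem 3.21]{Yao} has a negative answer, even for bijective operators. For $H=\Real$, the skew part of $B$ is a multiple of Gossez's operator on $\ell_1$ \cite{Gos2}. Related skew operators on James-type spaces are used in \cite{BBWY} to produce operators that are not of type (D).
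\end{rmk}

\subsection{Ultramaximally monotone operators with a prescribed quotient}

Without surjectivity, the Hilbert space in Theorem \ref{hilbert} may be replaced by any separable space. The construction is a variant, through interpolation, of those of Lindenstrauss \cite{Li} and Bellenot \cite{Be1}.

\begin{thm}\label{any}
For every separable Banach space $E$ there is a Banach space $X$ which carries a linear ultramaximally monotone operator and for which $X^{**}/X$ is isomorphic to $E$.
\end{thm}
\begin{proof}
Choose finite dimensional subspaces $E_1\subseteq E_2\subseteq\dots$ with dense union in $E$. All $E$-valued sequences below have their $n$-th term in $E_n$, and $\pi_N$ replaces the terms after the $N$-th by zero. Let $Z_1$ be the space of null sequences with the supremum norm. Then $Z_1^{**}$ is the space of bounded sequences. Let $\widetilde Z_0$ be the space of sequences of bounded variation, normed by
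$$\|u\|=\sum_n\|u_n-u_{n+1}\|+\|\lim u\|=\sup_N\Big(\sum_{n<N}\|u_n-u_{n+1}\|+\|u_N\|\Big).$$
Each $\pi_N$ is a contraction of $\widetilde Z_0$. Let $Z_0$ be the subspace of null sequences in $\widetilde Z_0$, and put $X=(Z_0,Z_1)_{1/2,2}$.

We first compute $X^{**}$. Let $F$ be the closure of $Z_1^*$ in $Z_0^*$. By (I3) and (I2),
$$X^*=(Z_1^*,F)_{1/2,2}\quad\text{and}\quad X^{**}=(F^*,Z_1^{**})_{1/2,2}.$$
Under these identifications the canonical injection of $X$ is the inclusion of sequence spaces. By the bipolar theorem, the unit ball of $F^*$ is the weak$^*$ closure in $Z_1^{**}$ of the unit ball of $Z_0$. This is its coordinatewise closure, which is the unit ball of $\widetilde Z_0$. Hence $X^{**}=(\widetilde Z_0,Z_1^{**})_{1/2,2}$.

Since $\widetilde Z_0$ is dense in $X^{**}$, all sequences in $X^{**}$ converge. The mapping $\lim:X^{**}\to E$ is continuous. It is onto, because every point of $E$ is the limit of a sequence in $\widetilde Z_0$. Its kernel contains $X$.

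Conversely, let $e\in X^{**}$ tend to zero. Any decomposition $e=a+b$ with $a\in\widetilde Z_0$ and $b\in Z_1^{**}$ gives decompositions
$$e=\pi_Na+\big(\pi_Nb+e-\pi_Ne\big)\in Z_0+Z_1.$$
Letting $N\to\infty$, we see that $k(t,e)$ for the couple $(Z_0,Z_1)$ is at most $k(t,e)$ for the couple $(\widetilde Z_0,Z_1^{**})$. So $e\in X$, and $X^{**}/X$ is isomorphic to $E$.

Finally, let $J:E\to\ell_2$ be linear and injective. By (I1), $(Cu)_n=Ju_n$ defines a linear mapping $C:X\to V_{\ell_2}$ with $\lim\circ\,C=0$. Suppose that $e\in X^{**}$ and $v:=C^{**}e\in V_{\ell_2}$. Testing with coordinate functionals gives $v_n=Je_n$. Testing with the functionals $\<h,\lim(\cdot)\>$, $h\in\ell_2$, gives $\lim v=0$. Thus $J(\lim e)=0$, and $e\in X$. So $C$ is Tauberian, and Corollary \ref{taub} and Theorem \ref{sum} finish the proof.
\end{proof}

\subsection{Two applications to nonlinear problems}

First, the conclusion of the Hartman--Stampacchia theorem holds for these operators without any weak compactness.

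\begin{thm}\label{vi}
Let $S:X\to X^*$ be linear and ultramaximally monotone, let $Q\subseteq X$ be nonempty, bounded, closed and convex, and let $x^*\in X^*$. Then there is $x\in Q$ with $\<Sx-x^*,y-x\>\ge0$ for all $y\in Q$.
\end{thm}
\begin{proof}
For each nonempty finite set $F\subseteq Q$, the finite dimensional Hartman--Stampacchia theorem gives a solution $x_F$ of the inequality on $\co F$. By monotonicity, $\<Sy-x^*,y-x_F\>\ge0$ for $y\in F$. A weak$^*$ cluster point $x^{**}$ of the net $(x_F)$ satisfies
\begin{equation}\label{minty}
\<y-x^{**},Sy-x^*\>\ge0\quad\forall y\in Q.
\end{equation}
Let $y$ run through a net as in \eqref{net}. The left-hand side tends to $\|j^{**}x^{**}\|^2-\<x^{**},S^*x^{**}\>=-\kappa_S(x^{**})$. By Lemma \ref{crit}(ii), $x:=x^{**}$ lies in $X$, hence in $Q$. Now replace $y$ by $x+t(y-x)$ in \eqref{minty}, divide by $t$ and let $t\downarrow0$.
\end{proof}

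On $V_\Real$ this applies to $\varepsilon M$ for every $\varepsilon>0$. For $\varepsilon=0$ the conclusion fails on the unit ball, by James's theorem.

Second, the Hilbert space structure of $X^{**}/X$ is also forced by nonlinear monotone equations with Lipschitz dependence of the solution on the data.

\begin{thm}\label{lip}
Let $X$ be separable. Suppose that $S$ is a monotone bijection from a nonempty open subset of $X$ onto an open subset of $X^*$, and that $S$ and $S^{-1}$ are Lipschitz. Then $X$ carries a monotone isomorphism. In particular, $X^{**}/X$ is isomorphic to a Hilbert space.
\end{thm}
\begin{proof}
The space $X^*$ has a nonempty separable open subset, so it is separable and has the RNP. By (R3), $S$ has a G\^ateaux derivative at some point. This derivative embeds $X$ isomorphically into $X^*$, so $X$ has the RNP. Again by (R3), $S^{-1}$ has a G\^ateaux derivative $N:X^*\to X$ at some point. It is bounded below and satisfies $\<x^*,Nx^*\>\ge0$ on $X^*$.

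If $y^*\in X^*$ annihilates the range of $N$, then
$$0\le\<x^*+ty^*,N(x^*+ty^*)\>=\<x^*,Nx^*\>+t\<x^*,Ny^*\>\quad\forall x^*\in X^*\ \forall t\in\Real.$$
Hence $Ny^*=0$ and $y^*=0$. The closed range of $N$ is therefore all of $X$, and $N^{-1}$ is a monotone isomorphism. Theorem \ref{hilbert} gives the last assertion.
\end{proof}

\end{document}
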